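# Smoothed one-hidden-layer networks are hard to learn under nearly Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one hidden layer can be learned in polynomial time when its weights are non-degenerate and its inputs are Gaussian. In practice, however, the input density is unknown. One might hope that regularity of this density, such as log-concavity, can substitute for knowing it. We show that it cannot, for any learner that tolerates Gaussian label noise, assuming the worst-case quantum hardness of lattice problems. Networks with a linear output and randomly perturbed weights cannot be learned even weakly when the density is within a factor $1\pm 1/\mathrm{poly}(d)$ of the Gaussian density and the label noise is polynomially small. With unit noise, hardness holds for densities that are also strongly log-concave and Gaussian-smoothed. After an affine change of the inputs, it holds for networks with independent Gaussian weights. Our main tool is a slight reweighting of the inputs that makes a small perturbation of the regression function computationally invisible.

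## 1 Introduction

Identifying the neural networks that can be learned efficiently is a basic goal of learning theory. For one hidden layer, the standard guarantees make two assumptions. The weights must be non-degenerate, which a small random perturbation ensures. The inputs must be Gaussian, or have known score functions (Janzamin et al., 2015; Zhong et al., 2017; Awasthi et al., 2021).

Do non-degenerate networks remain learnable when the input density is well behaved but unknown? Existing lower bounds leave this open, because they use degenerate weights, irregular distributions, or a second nonlinearity. In particular, Daniely et al. (2023) proved hardness with smoothed weights and smoothed inputs when the output neuron is a ReLU, and left the case of a linear output unresolved.

To see the difficulty, consider a network that computes a fast triangle wave along a secret direction. It is hard to learn from noisy examples, but all its neurons are parallel. Perturbing the weights adds a slow drift to the wave, and this drift reveals the secret through low-order moments. Now suppose that troughs are sampled slightly more often where the drift is positive, and crests where it is negative. The drift disappears from local averages, although every label is still generated by the perturbed network. We make this cancellation accurate to any polynomial order, and prove that the remaining structure is pseudorandom.

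We prove four results, for every constant $c>0$ and input dimension $d$:

1. A reweighting of the inputs hides any sufficiently small, regular perturbation of a triangle wave (Theorem 1).
2. Smoothed networks cannot be weakly learned under densities within a factor $e^{\pm d^{-c}}$ of the standard Gaussian, even with constant signal and noise level $d^{-c}$ (Theorem 2).
3. With unit noise and inverse-polynomial signal, the density can in addition be strongly log-concave and Gaussian-smoothed (Theorem 3).
4. Networks with Gaussian or orthonormal weights are hard under polynomially conditioned affine images of such densities (Theorem 4).

As in Daniely and Vardi (2020), the learner must handle every distribution in a given family, so the hard distribution may depend on the weights. We do not settle the variant in Daniely et al. (2023) where the distribution is fixed in advance and the labels are noiseless.

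## 2 Background and definitions

A *network* of width $k$ is a function
$$f(X)=\sum_{j=1}^k a_j[w_j\cdot X+b_j]_+,\qquad X\in\mathbb R^d .$$
The matrix $W$ has rows $w_j$. An *example* with noise level $\eta$ is a pair $(X,f(X)+\eta\xi)$, where $X\sim D$ and $\xi\sim N(0,1)$ are independent. We write $\varphi_d$ for the standard Gaussian density.

**Definition 1 (Nearly Gaussian inputs).** For $0<\Delta\le 1/2$, let $\mathcal G(\Delta)$ be the set of distributions with density $\varphi_de^V$, where $\sup|V|\le\Delta$. Let $\mathcal G_+(\Delta)$ consist of those members for which

- $V$ is twice continuously differentiable, with $\|\nabla V\|\le\Delta$ and $\|\nabla^2V\|\le\Delta$ everywhere, and
- the distribution is the convolution of a probability measure with $N(0,d^{-2}I_d)$.

Both families are invariant under rotations. Every member of $\mathcal G_+(\Delta)$ is $(1-\Delta)$-strongly log-concave.

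**Definition 2 (Weak learning).** An *ensemble* is a distribution over networks for each $d$. An algorithm *weakly learns* it under a family $\mathcal D$ if, for some $\gamma\ge1/\mathrm{poly}(d)$, the following holds with probability at least $9/10$ over $f$. For every $D\in\mathcal D$, with probability at least $9/10$, the algorithm outputs an efficiently evaluable $\hat f$ such that
$$\mathbb E_D(\hat f-f)^2\le(1-\gamma)\,\mathbb E_Df^2 .$$
The ensemble is *hard* under $\mathcal D$ if no polynomial-time algorithm does this.

The *$\tau$-smoothing* of a base network adds independent $N(0,\tau^2)$ noise to all its parameters and then applies a uniformly random rotation of $\mathbb R^d$. These two operations commute in law. Hence a smoothed-analysis learner that handles every base network must learn this ensemble.

Two sequences of distributions are *indistinguishable* if every polynomial-time test has advantage $o(1)$. A quantity is *negligible* if it decays faster than every inverse polynomial.

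**Assumption 1 (Continuous LWE).** Fix $C>0$ and let $\beta=n^{-C}$. Let $s$ be a uniformly random unit vector in $\mathbb R^n$. A *planted* sample is
$$(x,\theta),\qquad x\sim N(0,I_n),\quad \theta=n\,s\cdot x+e \bmod 2\pi,\quad e\sim N(0,\beta^2).$$
In a *null* sample, $\theta$ is uniform and independent of $x$. Polynomially many planted samples are indistinguishable from null samples.

Bruna et al. (2021) give a polynomial-time quantum reduction from worst-case GapSVP and SIVP, with approximation factor $\tilde O(n/\beta)$, to this decision problem. In our normalization, their reduction covers every polynomially bounded frequency of at least $2\sqrt{2\pi n}$. Assumption 1 therefore holds if these lattice problems are quantumly hard to approximate within every polynomial factor. All four theorems below use it.

As is usual for this assumption, we describe reductions in real arithmetic. Our rejection loops succeed with constant probability in each round, so stopping them after $n$ rounds causes negligible error.

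## 3 The problem

Learning under $\mathcal G(\Delta)$ reduces to the Gaussian case if the learner can evaluate $V$. Keeping each example with probability $e^{-V(X)-\Delta}$ makes the inputs exactly Gaussian and preserves the law of the label given the input. Our goal is to show that, without $V$, the labels can look independent of the inputs. This is enough for hardness.

**Lemma 1.** *Fix an ensemble, a family $\mathcal D$, a noise level $\eta\le1$ and a polynomial $L=L(d)\ge1$. Suppose that for every polynomial $N$ there is a random pair $(f,D)$, with $f$ drawn from the ensemble, such that:*

1. *With probability $1-o(1)$, we have $D\in\mathcal D$, $1/L\le\mathbb E_Df^2\le L$, and $\mathbb E_D(|f|-L)_+^2$ is negligible.*
2. *A list of $N$ examples is indistinguishable from a list whose labels are i.i.d., centered, of variance at most $2$, and independent of all the inputs.*

*Then the ensemble is hard under $\mathcal D$.*

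*Proof.* Run a putative weak learner, enforcing its time bound, and clip its output to $[-L,L]$. Call the result $\hat f$. Clipping increases the squared error only negligibly. Thus, with probability at least $0.81-o(1)$,
$$2\,\mathbb E[Y\hat f(X)]\ge\mathbb Ef^2-\mathbb E(\hat f-f)^2\ge \frac{2\gamma}{3L}.$$
Average $Y\hat f(X)$ over $\lceil dL^5/\gamma^2\rceil$ fresh examples, and accept if the average exceeds $\gamma/(6L)$. By Chebyshev's inequality, this test accepts true examples with probability at least $0.81-o(1)$. With independent centered labels it accepts with probability $o(1)$. Taking $N$ to be the total number of examples used contradicts condition 2. ∎

For the rest of the paper $n$ is large, $n^5\le d\le\mathrm{poly}(n)$, and $\Delta=d^{-c}$. Set
$$K=n^4,\qquad h=n^{-3},\qquad A=n^{-6},\qquad \rho=\Delta n^{-7}.$$
We split an input as $(x,z)\in\mathbb R^n\times\mathbb R^{d-n}$. The secret coordinate is $u=s\cdot x/h$, and $\mathcal B=\{z:\|z\|\le d\}$.

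Let $F$ be the triangle wave that is linear between consecutive integers and has $F(i)=(-1)^i$. On $[-K,K]$ it equals
$$\bar F(u)=2(-1)^K[u+K+\tfrac12]_+-4\sum_{i=-K}^K(-1)^i[u-i]_+=:\sum_{j=1}^{k_0}c_j[u-u_j]_+ .$$
Here $k_0=2K+2$, the knots $u_j$ increase with $j$, and half of the $c_j$ are positive.

**Definition 3.** A continuous, efficiently evaluable function $g(u,z)$ is *admissible* if, for each $z\in\mathcal B$, the function $g(\cdot,z)$ is $3$-Lipschitz and within $\rho$ of $F$ on $[-K,K]$.

It is *polygonal* if it also comes with affine functions $\delta_i,\delta_i'$ of $z$, for $|i|\le K$, that are bounded by $\rho$ on $\mathcal B$ and have the following property. For $z\in\mathcal B$, the function $g(\cdot,z)$ agrees on $[-K+1,K-1]$ with the linear interpolant of the points $(i+\delta_i(z),\,F(i)+\delta'_i(z))$.

**Lemma 2.** *Suppose $|c_j'-c_j|\le\rho n^{-9}$, and let $t_j$ be affine functions bounded by $\rho n^{-9}$ on $\mathcal B$. Then*
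$$g(u,z)=\sum_{j=1}^{k_0}c_j'\,[u-u_j-t_j(z)]_+$$
*is polygonal. For $z\in\mathcal B$, it is $\frac52$-Lipschitz in $u$ and within $\rho/2$ of $F$ on $[-K,K]$.*

*Proof.* Let $z\in\mathcal B$. Comparing $g$ with $\bar F$ term by term gives $|g-F|=O(k_0K\rho n^{-9})=O(\rho/n)$. The knots keep their order, so the slopes are partial sums of the $c'_j$ and have absolute value at most $2+o(1)$. The value at the $j$th knot is
$$\sum_{i<j}c'_i\big(u_j+t_j(z)-u_i-t_i(z)\big).$$
This is affine in $z$ and within $O(\rho/n)$ of $\bar F(u_j)$. ∎

## 4 A reweighting that hides small perturbations

Which reweighting should we use? Suppose first that the mean label is $F(u)+e(u)$, where $e$ is small and varies slowly. Over one period, $F$ averages to $0$ and $F^2$ averages to $1/3$. The weight $1-3eF$ therefore cancels the local average of the label, to first order.

A learner can take enough examples to detect any fixed inverse-polynomial error, so first order is not enough. We instead match local moments up to an order $J$, which will be chosen after the learner. Constants in this section may depend on $J$. The parameters $K,h,A,\rho$ do not.

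**Lemma 3.** *Let $P=2J+2$ and $I=[-\frac12,P-\frac12]$. There are smooth functions $\psi_{jl}$, for $0\le j,l\le J$, supported in the interior of $I$, with the following property. For every continuous $G$ in a fixed sup-norm neighborhood of $F$ on $I$, there is a function $M_G=\sum_{j,l}\lambda_{jl}(G)\psi_{jl}$ such that*
$$\int_I(1+M_G)\,G^ju^l\,du=\int_IF^ju^l\,du\qquad(0\le j,l\le J).\tag{1}$$
*The map $\lambda$ is Lipschitz in the sup norm, and $\lambda(F)=0$. If $G$ is the linear interpolant of $(i+\delta_i,F(i)+\delta'_i)$ for $-1\le i\le P$, then $\lambda(G)$ is a smooth function of $(\delta,\delta')$ near $0$.*

*Proof.* Let $\chi\ge0$ be a sum of standard smooth bumps that is positive exactly on the intervals $(i+\frac14,i+\frac34)$, for $0\le i\le 2J$. Put $\psi_{jl}=\chi F^ju^l$. These functions are smooth, because the support of $\chi$ avoids the kinks of $F$. Equation (1) is the linear system
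$$\sum_{j',l'}\lambda_{j'l'}\int_I\psi_{j'l'}\,G^ju^l\,du=\int_I(F^j-G^j)\,u^l\,du .$$

At $G=F$, its matrix is the Gram matrix of the functions $F^ju^l$ with weight $\chi$. If this matrix were singular, a nonzero bivariate polynomial of total degree at most $2J$ would vanish on $2J+1$ segments of the graph of $F$. These segments lie on distinct lines. The polynomial would then have $2J+1$ non-proportional linear factors, which is impossible.

The matrix and the right side are Lipschitz in $G$ near $F$, and the right side vanishes at $F$. This gives existence and the Lipschitz bound. For an interpolant, each linear piece has coefficients rational in $(\delta,\delta')$ and endpoints affine in $\delta$. Its kinks avoid the support of $\chi$ when $\delta$ is small. All entries of the system, and hence its solution, are therefore smooth near $0$. ∎

The reweighted distribution contains many frequencies along the secret direction. The next lemma produces any large frequency from Assumption 1, without changing the secret.

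**Lemma 4.** *Let $n^2\le\nu\le1/\beta$ and $r=\lceil\nu^2/n^2\rceil$. There is a polynomial-time procedure that turns planted samples into a pair*
$$x\sim N(0,I_n),\qquad\theta=\nu\,s\cdot x+e\bmod2\pi,$$
*where $e\sim N(0,r\beta^2)$ is independent of $x$. It turns null samples into a null sample. In the planted case,*
$$\mathbb E[e^{\mathrm i\theta}\mid x]=\sigma_\nu e^{\mathrm i\nu s\cdot x},\qquad \sigma_\nu:=e^{-r\beta^2/2}\ge\tfrac12 .$$

*Proof.* Take $r$ samples, and set $x'=r^{-1/2}\sum_i x_i$ and $\theta=\sum_i\theta_i \bmod 2\pi$. This changes the frequency to $n\sqrt r$ and the noise variance to $r\beta^2\le\nu^2\beta^2\le1$.

Let $\kappa=\nu/(n\sqrt r)$, so that $1-1/r\le\kappa^2\le1$. Keep the pair with probability $\exp(-(\kappa^{-2}-1)\|x'\|^2/2)$, and otherwise repeat. Since $r\ge n^2$, the acceptance probability is $\kappa^n\ge1/2$. An accepted $x'$ has law $N(0,\kappa^2I_n)$, so we output $(x'/\kappa,\theta)$. Acceptance depends only on $x'$, which gives both independence claims. ∎

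Let $Y_0$ denote the sum of a standard Gaussian and an independent uniform variable on $[-A,A]$.

**Theorem 1.** *Fix $J\ge4$. For every admissible $g$ and unit vector $s$ there is a distribution $D_{g,s}\in\mathcal G(\Delta)$ with the following property. If $g$ is sampled efficiently and $s$ is uniform and independent of $g$, then $n^{J-3}$ examples*
$$\big((x,z),\ A\,g(s\cdot x/h,z)+\xi\big),\qquad (x,z)\sim D_{g,s},$$
*are indistinguishable from independent draws from $N(0,I_d)\otimes\mathrm{law}(Y_0)$. This holds even if the test sees $g$ and the randomness used to sample it. For polygonal $g$, one can take $D_{g,s}\in\mathcal G_+(\Delta)$.*

*Proof.* **Step 1: the weight.** Choose a multiple $R$ of $P$ in $[K/2,K-2]$. The *window* $[-R-\frac12,R-\frac12)$ has length $T=2R$ and is tiled by translates $I+Pb$, with $b$ an integer. Since $P$ is even, $F$ is the same on every tile.

We first modify $g$ outside $\mathcal B$, so that Lemma 3 applies for every $z$.

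- For admissible $g$, clip $g-F$ to $[-\rho,\rho]$.
- For polygonal $g$, use instead the interpolant in which each displacement $\delta$, horizontal or vertical, is replaced by $\rho\,\mathrm{cl}(\delta/\rho)$. Here $\mathrm{cl}$ is a fixed smooth, compactly supported function that equals the identity on $[-1,1]$.

In both cases the modified function is within $O(\rho)$ of $F$ on the window, and equals $g$ there when $z\in\mathcal B$.

Apply Lemma 3 to this function on each tile. Let $m(u,z)$ be the resulting correction, extended by zero outside the window. Then $|m|=O(\rho)$. We also regard $m$ as a function of $(x,z)$, through $u=s\cdot x/h$. The distribution $D^\circ$ with density proportional to $(1+m)\varphi_d$ lies in $\mathcal G(\Delta)$. We first prove indistinguishability for $D^\circ$.

**Step 2: the low frequencies cancel.** Put $E_y(v)=\exp(yAv-A^2v^2/2)$. An example has density proportional to $\Lambda\,\varphi_d(x,z)\varphi_1(y)$, where
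$$\Lambda(u;z,y)=(1+m(u,z))\,E_y(g(u,z)).$$
The normalizing constant is $1+o(1)$.

Call $(z,y)$ *good* if $z\in\mathcal B$ and $|y|\le n$, and fix a good pair. Let $\zeta_q=2\pi q/T$ and
$$\hat\Lambda_q=\frac1T\int_{\rm window}\Lambda(u;z,y)\,e^{-\mathrm i\zeta_qu}\,du .$$

The function $E_y(F(u))$ has period $2$. Its Fourier coefficients therefore vanish unless $\zeta_q\in\pi\mathbb Z$, and its mean is
$$\bar E(y)=\tfrac12\int_{-1}^1E_y(v)\,dv=1+o(1).$$
Note that $\bar E(y)\varphi_1(y)$ is the density of $Y_0$.

Suppose $|\zeta_q|<1/n$. We have $|E_y(v)|\le2$ for complex $|v|\le n$. By Cauchy's estimate, the degree-$J$ Taylor polynomial of $E_y$ has error $O(n^{-J-1})$ on $[-2,2]$. On each tile, $e^{-\mathrm i\zeta_qu}$ is also within $O(n^{-J-1})$ of a polynomial of degree $J$. After making these two replacements, (1) shows that the integral of $(\Lambda-E_y(F))e^{-\mathrm i\zeta_qu}$ over each tile is zero. Hence
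$$\big|\hat\Lambda_q-\bar E(y)\mathbf 1_{q=0}\big|=O(n^{-J-1})\qquad\text{if }|\zeta_q|<1/n.\tag{2}$$
There are at most $n^3$ such indices $q$.

**Step 3: the high frequencies have small total weight.** On the window, $\Lambda$ is Lipschitz in $u$ with constant $O(\rho+An)=O(n^{-5})$. Its periodic extension thus has total variation $O(1/n)$ per period, including the jump at the endpoints. It follows that
$$|\hat\Lambda_q|=O\big(1/(n|q|)\big)\qquad(q\ne0).\tag{3}$$

Let $Q=n^{2J}$ and $\mathcal Q=\{q\le Q:\zeta_q\ge1/n\}$. Define
$$S=2\sum_{q\in\mathcal Q}|\hat\Lambda_q|,\qquad
\tilde\Lambda(u;z,y)=\bar E(y)+2\sum_{q\in\mathcal Q}|\hat\Lambda_q|\cos(\zeta_qu+\arg\hat\Lambda_q).$$
By (3), $S=O(\log n/n)$, so $0\le\tilde\Lambda\le2$ for all real $u$.

By (2), (3) and Parseval's identity, the root mean square of $\Lambda-\tilde\Lambda$ over the window is $O(n^{1/2-J})$. For Gaussian $x$, the density of $u$ is at most $h$, and $hT\le2n$. Therefore
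$$\mathbb E_x\big[\,|\Lambda-\tilde\Lambda|\,\mathbf 1_{u\in\rm window}\big]=O(n^{2-J}).$$

The window contains every $u$ with $|s\cdot x|\le n/4$. When $u$ is in the window and $z\in\mathcal B$, the mean label has absolute value at most $2A$. So the event that $u$ leaves the window or $(z,y)$ is not good has negligible mass, under both $\varphi_d\varphi_1$ and $\Lambda\varphi_d\varphi_1$. We conclude that
$$\big\|\Lambda-\tilde\Lambda\,\mathbf 1_{\rm good}\big\|_{L^1(\varphi_d\varphi_1)}=O(n^{2-J}).\tag{4}$$

**Step 4: sampling without the secret.** Use Assumption 1 with $\beta=1/Q$. Since $hT\ge n$, every frequency $\nu_q=\zeta_q/h$ with $q\in\mathcal Q$ lies in $[n^2,Q]$, so Lemma 4 applies.

> **Algorithm 1: generating one example from continuous LWE samples.**
>
> **Input:** the function $g$, and samples that are either all planted or all null.
>
> 1. Draw standard Gaussian $z$ and $y$. Restart if $(z,y)$ is not good.
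> 2. Compute $\hat\Lambda_q$ for $q\in\mathcal Q$. Draw $q$ with probability $2|\hat\Lambda_q|/S$, or take any $q\in\mathcal Q$ if $S=0$.
> 3. Obtain $(x,\theta)$ from Lemma 4 at frequency $\nu_q$.
> 4. With probability $\frac12\big[\bar E(y)+S\,\sigma_{\nu_q}^{-1}\cos(\theta+\arg\hat\Lambda_q)\big]$, return $((x,z),y)$. Otherwise restart.

The probability in step 4 is $\frac12+o(1)$. The algorithm never uses $s$. Its coefficients come from one-dimensional integrals and the constant-size systems of Lemma 3. They can be computed to accuracy $n^{-J}/Q$ in polynomial time, which does not affect (4).

In the planted case, $x$ is standard Gaussian whichever $q$ is drawn. Thus $q$ and $x$ are independent given $(z,y)$. By Lemma 4, the acceptance probability given $(x,z,y)$ is $\tilde\Lambda/2$. By (4), the output is within $O(n^{2-J})$ in total variation of a true example.

In the null case, the acceptance probability given $(x,z,y)$ is $\bar E(y)/2$. The output is then negligibly far from $N(0,I_d)\otimes\mathrm{law}(Y_0)$.

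Over $n^{J-3}$ examples, both errors sum to $o(1)$. A successful test would therefore violate Assumption 1. This proves the theorem for $\mathcal G(\Delta)$, with $D_{g,s}=D^\circ$.

**Step 5: log-concavity and smoothing.** Let $g$ be polygonal. Each $\delta/\rho$ is affine and bounded by $1$ on $\mathcal B$, so its gradient has norm at most $1$. Each tile involves only a constant number of these functions. Lemma 3 and the chain rule give, for every fixed $r\ge0$,
$$\sup_{x,z}\|\nabla^rm\|_{\rm HS}=O(\rho n^{3r}),\tag{5}$$
where the norm is the Hilbert–Schmidt norm.

Let $\omega=1/d\le n^{-4}$, and let $U$ be the Ornstein–Uhlenbeck operator
$$(Up)(X)=\mathbb E\,p\big(\sqrt{1-\omega^2}\,X+\omega\Xi\big),\qquad\Xi\sim N(0,I_d).$$
Put $m_0=\sum_{i=0}^{J-1}(\mathrm{Id}-U)^im$. Then $|m_0|=O(\rho)$ and $Um_0=m-(\mathrm{Id}-U)^Jm$.

Draw $X_0$ with density proportional to $(1+m_0)\varphi_d$, and let $D_{g,s}$ be the law of $\sqrt{1-\omega^2}X_0+\omega\Xi$. This is a convolution of the required form. Since $U$ is self-adjoint in $L^2(\varphi_d)$, its density is proportional to $(1+Um_0)\varphi_d$.

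The operator $U$ does not increase the sup norm of a function or of its derivatives. By (5), the log density ratio $V$ and its first two derivatives are $O(\rho n^6)=O(\Delta/n)$. Hence $D_{g,s}\in\mathcal G_+(\Delta)$.

It remains to compare $D_{g,s}$ with $D^\circ$. Let $m^{(p)}$ be the Hermite component of $m$ of degree $p$. The operator $\mathrm{Id}-U$ multiplies it by $1-(1-\omega^2)^{p/2}\le p\omega^2$. Moreover,
$$\mathbb E\|\nabla^rm\|_{\rm HS}^2=\sum_pp(p-1)\cdots(p-r+1)\,\|m^{(p)}\|_2^2 .$$
Expanding $p^{2J}$ in falling factorials and applying (5) gives
$$\|(\mathrm{Id}-U)^Jm\|_2=O(\omega^{2J}n^{6J})=O(n^{-2J}).$$
So $D_{g,s}$ is within $O(n^{-2J})$ of $D^\circ$ in total variation, and Step 4 applies to it as well. ∎

## 5 Hardness for smoothed and random networks

To apply Theorem 1, we must place the unknown vector $s$ in a weight matrix without changing the law of that matrix.

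Let $\Omega$ be a $p\times d$ matrix with $p\le d-n$, and let $v\in\mathbb R^p$ satisfy $vv^\top\preceq\Omega\Omega^\top$. Choose a $p\times(d-n)$ matrix $Z$ with $ZZ^\top=\Omega\Omega^\top-vv^\top$. The matrices $[\,vs^\top,Z\,]$ and $\Omega$ have the same Gram matrix, so they differ by an orthogonal factor. Therefore, for a uniformly random orthogonal matrix $O$ and every unit vector $s$,
$$[\,vs^\top,Z\,]\,O\ \overset{\rm law}{=}\ \Omega O.\tag{6}$$
The matrix on the left maps the input $O^\top(x,z)$ to $v\,(s\cdot x)+Zz$. A reduction can choose $v$, $Z$ and $O$ without knowing $s$.

In each application below, $f$ has polynomially bounded parameters in the coordinates $(x,z)$, and these coordinates have density at most $2\varphi_d$. Events of negligible Gaussian probability thus contribute negligibly to $\mathbb Ef^2$, and the tail condition in Lemma 1 holds. We also use $\mathbb E F(t/h)^2\to1/3$ for $t\sim N(0,1)$, which follows from periodicity.

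### 5.1 Smoothed weights

**Theorem 2.** *For every $c>0$ there are a constant $C$ and base networks, with width and parameter magnitudes at most $d$, whose $d^{-C}$-smoothing is hard under $\mathcal G(d^{-c})$ at noise level $\eta=d^{-c}$. The hard instances have $\mathbb E_Df^2=\frac13+o(1)$.*

*Proof.* Let $d=n^5$ and $\tau=d^{-C}$. The base network is the sum of a large wave and a small wave:
$$\bar f(X)=\bar F(X_2/h)+\eta A\,\bar F(X_1/h).$$
We use unit hidden weights, biases $-hu_j$, and output weights $c_j/h$ and $\eta Ac_j/h$ respectively. The small wave will hide the perturbations of both waves.

Sample the perturbed parameters. With probability $1-o(1)$, each scalar parameter and each weight vector moves by at most $\tau d$. Assume this event.

Let $\Omega$ be the perturbed weight matrix with the row $e_2^\top$ appended, and let $v$ be its first column. Apply (6), and call the last row of $Z$ the unit vector $s'$. The resulting network $f$ has the smoothed law. The rows of $Z$ have the same inner products as the rows of $\Omega$ with the first column removed. Hence:

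- neurons of the large wave satisfy $|v_j|\le\tau d$ and $\|Z_j-s'\|\le\tau d$;
- neurons of the small wave satisfy $|v_j-1|\le\tau d$ and $\|Z_j\|\le\tau d$.

Define
$$g(u,z)=\frac1{\eta A}\Big(\sum_ja_j[v_jhu+Z_j\cdot z+b_j]_+-\bar F(s'\cdot z/h)\Big).$$
Consider $|u|\le K$ and $z\in\mathcal B$. The small wave contributes a function of the form in Lemma 2, with errors in the coefficients and knots of at most $\tau d^{O(1)}$. The large wave, together with the subtracted term, contributes a function whose absolute value and Lipschitz constant in $u$ are at most $\tau d^{O(1)}$. These exponents depend only on $c$. Thus $g$ is admissible once $C$ is large enough in terms of $c$.

Given a polynomial $N$, choose $J\ge4$ with $n^{J-3}\ge N$. Let $D$ be the law of $O^\top(x,z)$ for $(x,z)\sim D_{g,s}$. The map
$$((x,z),y)\mapsto\big(O^\top(x,z),\ \bar F(s'\cdot z/h)+\eta y\big)$$
turns the examples of Theorem 1 into examples of $f$ under $D$, and it does not use $s$. So $N$ examples of $f$ are indistinguishable from $N$ draws of
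$$\big(X,\ \bar F(s''\cdot X/h)+\eta Y_0\big),\qquad X\sim N(0,I_d),\tag{7}$$
where $s''=O^\top(0,s')$ is a uniformly random unit vector.

We now use Assumption 1 a second time. Take $(x,\theta)$ from Lemma 4 with $\nu=\pi/h$. Pad $x$ with independent Gaussians, apply one common random rotation, and attach the label $F(\theta/\pi)+\eta Y_0$.

In the planted case, $|F(\theta/\pi)-F(s\cdot x/h)|\le|e|$. Shifting an $N(0,\eta^2)$ variable by at most $|e|$ changes its law by at most $|e|/\eta$ in total variation. The resulting list is therefore within $N\nu\beta/\eta+o(1)$ of (7). This is $o(1)$ for a small enough inverse polynomial $\beta$. In the null case, the labels are i.i.d., centered, of variance at most $2$, and independent of the inputs.

Finally, $f(X)=F(s''\cdot X/h)+O(\eta A)$ outside an event of negligible probability, so $\mathbb E_Df^2=\frac13+o(1)$. Lemma 1 completes the proof. ∎

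Using only the small wave gives a much more regular input distribution.

**Theorem 3.** *For every $c>0$ there are a constant $C$ and base networks, with width and parameter magnitudes at most $d$, whose $d^{-C}$-smoothing is hard under $\mathcal G_+(d^{-c})$ at noise level $1$. The hard instances have $\mathbb E_Df^2\ge d^{-3}$.*

*Proof.* Let $d=n^5$ and $\bar f(X)=A\bar F(X_1/h)$. Apply (6) to the perturbed weight matrix and its first column. As in the previous proof, for large $C$ the function $g=f/A$ has the form in Lemma 2 with probability $1-o(1)$. It is therefore polygonal.

For any polynomial number of examples, Theorem 1 gives a distribution in $\mathcal G_+(d^{-c})$ under which the labels are indistinguishable from independent copies of $Y_0$. Also $\mathbb E_Df^2=(\frac13+o(1))A^2\ge d^{-3}$. Lemma 1 applies. ∎

In both theorems, the weight matrix before rotation contains a $k\times(d-2)$ block of independent $N(0,\tau^2)$ entries, with $k=o(d)$. With probability $1-o(1)$, it therefore satisfies $\sigma_{\min}(W)\ge\tau$, and also $\min_j|a_j|\ge\tau$. Theorem 3 thus answers the question in the introduction. Under unknown strongly log-concave, smoothed inputs and unit label noise, no algorithm learns all non-degenerate networks to error $\varepsilon$ in time polynomial in $d$, $1/\varepsilon$, the parameter magnitudes, $1/\sigma_{\min}(W)$ and $1/\min_j|a_j|$.

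### 5.2 Random weights

If the inputs may have a general mean and covariance, we can dispense with the adversarial base network.

**Theorem 4.** *Fix $c>0$, $\alpha\in(0,1)$ and a polynomial $B=B(d)\ge1$. Consider an efficiently samplable ensemble of width at most $d/2$ whose law is invariant under rotations of the input. Suppose that, with probability $1-o(1)$:*

- *all $|a_j|$ and $|b_j|$, as well as $\|W\|$ and $1/\sigma_{\min}(W)$, are at most $B$;*
- *at least $d^\alpha$ output weights are at least $1/B$, and at least $d^\alpha$ are at most $-1/B$.*

*Then there is a constant $C$ such that the ensemble is hard, at noise level $1$, under the laws of $\mu+HX$ with*
$$\mathrm{law}(X)\in\mathcal G_+(d^{-c}),\qquad \|\mu\|,\ \|H\|,\ \|H^{-1}\|\le d^C .$$
*The hard instances have $\mathbb Ef^2\ge d^{-3}$.*

*Proof.* Let $d=\lceil n^{5/\alpha}\rceil$ and sample $(a,b,W)$. Relabel the neurons so that, for $j\le k_0$, the weight $a_j$ has the sign of $c_j$ and $|a_j|\ge1/B$. For these neurons put
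$$\ell_j=Ac_j/a_j\in[2A/B,\,4AB],\qquad v_j=\ell_j/h,\qquad p_j=-\ell_ju_j .$$
For the remaining neurons put $v_j=0$ and $p_j=-1$.

Apply (6) to $W$ and the vector $\epsilon_1v$, where $\epsilon_1=1/(2B\|v\|)$. By rotation invariance, the resulting network has the law of the ensemble. Since $ZZ^\top\succeq\frac34B^{-2}I$, there is a vector $\mu_0$ with $Z\mu_0=p-b$ and $\|\mu_0\|\le2B\|p-b\|$.

Let $\epsilon_2=A\rho n^{-9}/(B^2d)$, and give the network the input
$$O^\top\big(x/\epsilon_1,\ \epsilon_2z+\mu_0\big).$$
This affine map has the required polynomial bounds and does not use $s$.

The $j$th preactivation is $v_j\,s\cdot x+p_j+\epsilon_2Z_j\cdot z$, and $\|Z_j\|\le B$. For $z\in\mathcal B$, every neuron with $j>k_0$ is inactive, and the output equals
$$A\sum_{j=1}^{k_0}c_j\big[u-u_j+\epsilon_2Z_j\cdot z/\ell_j\big]_+ .$$
The knots move by at most $\rho n^{-9}$, so the output divided by $A$ is polygonal by Lemma 2. Draw $(x,z)$ from the distribution in Theorem 1. Then $\mathbb Ef^2=(\frac13+o(1))A^2\ge d^{-3}$, and Lemma 1 gives the result. ∎

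For example, Theorem 4 covers networks of width $k=\lfloor d/2\rfloor$ with zero biases, independent $N(0,1/d)$ hidden weights, and independent $N(0,1/k)$ output weights. It also covers uniformly random orthonormal hidden weights with random signs at the output. All the input distributions involved are log-concave.

## 6 Related work

Polynomial-time algorithms for non-degenerate networks under Gaussian inputs were given by Zhong et al. (2017), Bakshi et al. (2019) and Awasthi et al. (2021). The last of these allows biases and covers smoothed weights. Janzamin et al. (2015) and Gao et al. (2019) treat other distributions using their score functions. Ge et al. (2019) treat symmetric distributions when the network has many outputs. Zheng (2026) and Diakonikolas et al. (2026) obtain fully polynomial algorithms for positive sums of ReLUs under Gaussian inputs. Our results show that, for a noisy scalar output with mixed signs, log-concavity and smoothing cannot replace knowledge of the input density.

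Three lines of lower bounds are closest to ours.

- Daniely et al. (2023) prove hardness with smoothed weights and inputs, using a ReLU at the output to discard the perturbation. Their distribution is fixed and their labels are noiseless. We remove the output nonlinearity, at the cost of label noise and an unknown distribution.
- Daniely and Vardi (2020) prove hardness for random weights when the distribution is chosen afterwards and is unrestricted. Theorem 4 uses their idea of a linear change of variables, and obtains smoothed, log-concave inputs.
- Song et al. (2021) and Li et al. (2025) derive hardness under Gaussian inputs from continuous LWE, for periodic neurons and for one-hidden-layer networks with parallel neurons respectively. The step after (7) is their argument. Theorem 2 extends it to smoothed, full-rank networks.

Rejection sampling from continuous LWE goes back to Bruna et al. (2021). Local polynomial corrections that match moments are standard in statistical query lower bounds (Diakonikolas et al., 2017). Coupling a perturbation of the input density to a perturbation of the regression function is a device from minimax theory (Robins et al., 2009; see also Aronow and Lopatto, 2026). Theorem 1 uses such a coupling to obtain computational indistinguishability, in a problem that polynomially many examples would solve statistically.

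## 7 Conclusion

We showed that smoothed weights and smoothed, strongly log-concave inputs do not together make one-hidden-layer networks efficiently learnable from noisy labels. A polynomially small reweighting of the Gaussian suffices to hide the information that smoothing the weights would otherwise expose. The same construction gives hardness for random weights under log-concave inputs. Our reductions need label noise and a distribution that depends on the weights, and it remains open whether either requirement can be removed.
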